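\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[mathscr]{eucal}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defin}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\Ri}{\mathscr{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\law}{\mathcal{L}}
\newcommand{\Ex}{\mathsf{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Leb}{Leb}

\begin{document}
\title[Stability of the Luk\'acs--Olkin--Rubin theorem]
{Stability of the Luk\'acs--Olkin--Rubin theorem on symmetric cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

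\begin{abstract}
Let $X$ and $Y$ take values in an open irreducible symmetric cone. Under a
quantitative non-degeneracy condition on $(X,Y)$, we prove that the total
variation distance of $(X,Y)$ from the independent Wishart pairs with a common
scale has the same order as the dependence between $X$ and $Y$ plus the
dependence between their sum and their quotient. Neither densities nor
invariance are assumed. The constant, which is not explicit, depends only on
the cone and on the non-degeneracy parameter. For real symmetric matrices of
order at least two, we show that the estimate is not uniform under changes of
scale, and that a uniform statement, without a rate, holds with Riesz laws in
place of Wishart laws.
\end{abstract}

\maketitle

\section{Introduction and preliminaries}

This paper gives a quantitative form of the symmetric cone version of the
following classical result \cite{Luk55}.

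\begin{thm}[Luk\'acs]
Let $X$ and $Y$ be independent, positive and non-degenerate. Then $X/(X+Y)$ is
independent of $X+Y$ exactly when $X$ and $Y$ follow gamma laws with a common
scale.
\end{thm}

Olkin--Rubin \cite{OR62} and Casalis--Letac \cite{CL96} obtained the analogous
characterization of the Wishart law, for matrices and for symmetric cones, by
requiring the law of the quotient to be rotation invariant.
Bobecka--Weso{\l}owski \cite{BW02} replaced invariance by the existence of
positive, twice differentiable densities. Ko{\l}odziejek \cite{Kol13,Kol16}
needed only positive continuous densities, and in \cite{Kol16} he covered all
irreducible cones and a large class of quotients. The theorem of Gselmann
\cite{Gse13}, which is our starting point, assumes positive measurable
densities and rank greater than two. If the quotient is defined by the Cholesky
decomposition, the wider class of Riesz laws appears, see
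Hassairi--Lajmi--Zine \cite{HLZ08}. The role of density assumptions in such
theorems is discussed in \cite{Kol16} and, recently, in \cite{LPW26}.

All these results need exact independence. For the normal law, approximate
independence has been studied for a long time, see for instance Gabovich
\cite{Gab76} and Mahvari--Kramer \cite{MK22}. Stability in a strong metric is
not automatic: Cram\'er's theorem is unstable in total variation \cite{BCG12}.
We know of no published stability estimate for the Luk\'acs--Olkin--Rubin
theorem.

Our aim is to prove the sharp one. Let $\delta$ be the sum of the total
variation errors in the two independence hypotheses, and let $\W$ be the set of
laws of independent Wishart pairs with a common scale. Theorem \ref{main}
states that
\[
 \tfrac16\,\delta\le \dist\bigl(\law(X,Y),\W\bigr)\le C\delta
\]
for all pairs with values in the open cone that satisfy the non-degeneracy
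condition $(N_\kappa)$ of Section 2. Here $C$ depends only on the cone and on
$\kappa$. The condition holds for some $\kappa$ whenever $X+Y$ is not
concentrated on an affine hyperplane, so the laws may be singular or discrete
and need not have moments. The theorem of \cite{Gse13} is contained in the case
$\delta=0$.

Theorem \ref{riesz} describes an effect with no scalar counterpart. For real
symmetric matrices, a change of scale $x\mapsto gxg^{T}$ can make $\delta$
arbitrarily small for a pair that is not Wishart. Among non-degenerate laws,
the Riesz pairs account for this completely, although the quotient is the one
defined by the square root.

The overall scheme, compactness followed by linearization at a nearest
solution, is that of Bianchi--Egnell \cite{BE91} for the Sobolev inequality.
The work lies in obtaining compactness in total variation for laws with no
regularity, and in an $L^1$ estimate for the Olkin--Baker equation.

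\subsection{Euclidean Jordan algebras}

Our reference is Faraut--Kor\'anyi \cite{FK94}. Throughout, $\E$ is a simple
Euclidean Jordan algebra of dimension $n$ and rank $r\ge1$, with unit $\one$,
inner product $\langle x,y\rangle=\operatorname{tr}(xy)$ and quadratic
representation $\mathbb{P}$. Its open cone is $\V$, and
$\D=\{u\in\V\mid \one-u\in\V\}$. We write $x\le y$ if $y-x\in\overline{\V}$.
The identity component of the linear automorphism group of $\V$ is $G$, and the
stabilizer of $\one$ in $G$ is $\mathbb{K}$.

The function $\det(x)^{p-n/r}e^{-\langle\sigma,x\rangle}$ is integrable on $\V$
exactly when $p>n/r-1$ and $\sigma\in\V$. After normalization it is the density
of the \emph{Wishart law} $\gamma_{p,\sigma}$. We put
\[
 \W=\{\gamma_{p,\sigma}\otimes\gamma_{q,\sigma}\mid p,q>n/r-1,\ \sigma\in\V\}.
\]

\begin{defin}
A \emph{multiplication algorithm} is a Borel map $w\colon\V\to G$ with
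$w(v)\one=v$. We call it \emph{regular} if it is real analytic,
$w(\one)=\mathrm{Id}$, $w(tv)=tw(v)$ for $t>0$, and the map
\[
 \varphi_u\colon v\longmapsto w(v)u
\]
is a diffeomorphism of $\V$ for every $u\in\V$. For regular algorithms,
$w_j\to w$ means that the maps $w_j$ converge to $w$ locally uniformly, and
that the corresponding maps $(u,x)\mapsto\varphi_u^{-1}(x)$ converge locally
uniformly together with their first derivatives.
\end{defin}

\begin{ex}
The \emph{square root algorithm} $w(v)=\mathbb{P}(v^{1/2})$ is regular. Indeed,
the identity $\mathbb{P}(\mathbb{P}(a)b)=\mathbb{P}(a)\mathbb{P}(b)\mathbb{P}(a)$
shows that, for $s\in\V$, the equation $\mathbb{P}(s)u=x$ is equivalent to
$(\mathbb{P}(u^{1/2})s)^2=\mathbb{P}(u^{1/2})x$. Hence
\[
 \varphi_u^{-1}(x)=\Bigl(\mathbb{P}(u^{-1/2})
 \bigl(\mathbb{P}(u^{1/2})x\bigr)^{1/2}\Bigr)^2 .
\]
\end{ex}

Given a regular $w$, the letters $x,y,u,v$ will always be related by
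\begin{equation}\label{coord}
 v=x+y,\qquad x=w(v)u,\qquad y=w(v)(\one-u),
\end{equation}
and so will the random variables $X,Y,U,V$. The map $\Psi(x,y)=(u,v)$ is a
diffeomorphism of $\V^2$ onto $\D\times\V$, and its inverse has Jacobian
$\det(v)^{n/r}$. It extends to a homeomorphism of
$\{(x,y)\in\overline{\V}{}^2\mid x+y\in\V\}$ onto $\overline{\D}\times\V$.

By regularity, \emph{any two} of $x,y,u,v$ are analytic coordinates on $\V^2$.
The pairs $(x,u)$ and $(y,u)$ range over all of $\V\times\D$. In particular, if
one of these pairs stays in a compact subset of $\V\times\D$, then $v$ stays in
a compact subset of $\V$. Interchanging $x$ and $y$ replaces $u$ by $\one-u$,
so every statement about $X$ has a counterpart about $Y$.

\subsection{Prerequisites from functional equations and measure theory}

A function $\alpha\colon\V\to\mathbb{R}$ is called \emph{$w$-logarithmic} if
$\alpha(w(v)u)=\alpha(v)+\alpha(u)$ for all $u,v\in\V$. The following is a
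special case of Theorems 3.6 and 3.1 of \cite{Kol16}, in the numbering of the
arXiv version.

\begin{thm}[Ko{\l}odziejek]\label{kol}
Let $w$ be regular. Suppose that continuous functions
$a,b,c\colon\V\to\mathbb{R}$ and $d\colon\D\to\mathbb{R}$ satisfy
\[
 a(x)+b(y)=c(v)+d(u)\qquad(x,y\in\V).
\]
Then $a=\langle\lambda,\cdot\rangle+\alpha_1+C_1$ and
$b=\langle\lambda,\cdot\rangle+\alpha_2+C_2$, where $\lambda\in\E$,
$C_1,C_2\in\mathbb{R}$, and $\alpha_1,\alpha_2$ are continuous and
$w$-logarithmic. For the square root algorithm, $\alpha_1$ and $\alpha_2$ are
multiples of $\ln\det$.
\end{thm}

We write $\|\cdot\|$ for the total variation norm, so that two probability
measures are at distance at most $2$. Distances between laws refer to this
norm. The translate of a measure $\mu$ by $z$ is $\mu^z$, and $B(x,t)$ is a
closed ball. Four standard facts will be used.

\begin{enumerate}[(F1)]
\item If $\alpha,\beta$ are Radon measures on $\E$, then for $\beta$-almost
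every $x$ the ratio $\alpha(B(x,t))/\beta(B(x,t))$ has a finite limit as
$t\to0$. This limit is the density of the absolutely continuous part of
$\alpha$ with respect to $\beta$, see \cite[Theorem 2.12]{Mat95}.

\item For $\beta$-almost every $x$ and all integers $M\ge2$,
\[
 \liminf_{t\to0}\beta(B(x,Mt))/\beta(B(x,t))<\infty .
\]
Indeed, (F1) with $\alpha=\Leb$ gives $\beta(B(x,t))\ge c(x)t^n$ for small $t$,
whereas an infinite lower limit would force faster decay.

\item A bounded sequence in $L^1$ of a probability space has a subsequence
$(a_j)$ for which there are sets $A_j$, with probabilities tending to zero,
such that $(a_jI_{A_j^c})$ is uniformly integrable. This is the
Kadec--Pe{\l}czy\'nski splitting lemma, see \cite[Section 5.2]{AK06}.

\item Let $\mu,\nu$ be non-zero finite measures on $\V$, and let $\alpha$ be a
finite measure on $\partial\V$. If $\alpha*\nu=c\,\mu*\nu$, then $\alpha=0$.
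Indeed, Laplace transforms give $\alpha=c\mu$.
\end{enumerate}

\section{The Olkin--Baker equation for measures}

In this section $w$ is a regular algorithm. If $\Pi$ is the law of a
$\V^2$-valued pair $(X,Y)$, we define its \emph{defect} by
\[
 \delta_w(\Pi)=\|\law(X,Y)-\law(X)\otimes\law(Y)\|
 +\|\law(U,V)-\law(U)\otimes\law(V)\|.
\]
For the square root algorithm we write simply $\delta(\Pi)$. The triangle
inequality gives
\begin{equation}\label{lip}
 |\delta_w(\Pi)-\delta_w(\Pi')|\le6\|\Pi-\Pi'\| .
\end{equation}
Constant pairs have defect zero, so some non-degeneracy has to be required.

\begin{defin}
Let $0<\kappa<1$. The law $\Pi$ \emph{satisfies $(N_\kappa)$} if, for every
affine hyperplane $H\subset\E$,
\[
 \Pi\bigl\{(x,y)\mid \kappa\one\le x,y\le\kappa^{-1}\one,\
 \dist(x+y,H)\ge\kappa\bigr\}\ge\kappa .
\]
\end{defin}

\begin{rem}\label{nondeg}
If $X+Y$ is not concentrated on an affine hyperplane, then $(N_\kappa)$ holds
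for some $\kappa$. To see this, take $n+1$ points in the support of $\Pi$ whose
sums are affinely independent. There is $c>0$ such that every hyperplane is at
distance at least $c$ from one of these sums, and small balls about the $n+1$
points have positive probability.
\end{rem}

For a product $P=\mu\otimes\nu$, let $\rho=\mu*\nu$ be the law of $V$, let
$\eta$ be the law of $U$, and let $Q$ be the image of $\eta\otimes\rho$ under
$\Psi^{-1}$. Then $\delta_w(P)=\|P-Q\|$. The equation $P=Q$ is the
multiplicative Olkin--Baker equation, written for measures. Indices and primes
on $P$ are inherited by $\mu,\nu,\rho,\eta,Q$. The constants implied by
$O(\cdot)$ are absolute.

\subsection{Absolute continuity and the exact solutions}

The first lemma produces a linear structure from a small defect. Its second
step combines the Steinhaus--Weil difference set argument with the proof of
Cartan's closed subgroup theorem. For the latter in the setting of approximate
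subgroups, see Machado \cite{Mac20}.

\begin{lemma}\label{subspace}
Let $0<\eps\le1/24$ and $\delta_w(\mu\otimes\nu)\le\eps^2$. Then there are a
linear subspace $F\subset\E$ and laws $\mu',\nu'$ on $\V$ such that
$\|\mu-\mu'\|+\|\nu-\nu'\|=O(\eps)$, and each of $\mu',\nu'$ is carried by
finitely many cosets of $F$ and is absolutely continuous with respect to the
Lebesgue measures of these cosets.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $N$ be the Borel set of those $(x,y)$ for which
$\rho(B(v,t))=o(\mu(B(x,t)))$ as $t\to0$. We claim that $Q(N)=0$.

Fix $u$, and apply (F1) to $\mu$ and the image of $\rho$ under $\varphi_u$. For
$\rho$-almost every $v$ there is a constant $C$ such that, with
$x=\varphi_u(v)$ and $t$ small,
\[
 \mu(B(x,t))\le C\rho\bigl(\varphi_u^{-1}B(x,t)\bigr)\le C\rho(B(v,Mt)).
\]
Here the integer $M\ge2$ is a local Lipschitz constant of $\varphi_u^{-1}$. By
(F2), the right hand side is at most a constant times $\rho(B(v,t))$ along a
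sequence $t\to0$. This proves the claim, and so $P(N)\le\eps^2$.

Let $N_y=\{x\mid(x,y)\in N\}$. By (F1), the absolutely continuous part of
$\rho$ with respect to $\mu^y$ has a positive density $\mu^y$-almost everywhere
outside $N_y+y$. Therefore the restriction of $\mu^y$ to the complement of
$N_y+y$ is absolutely continuous with respect to $\rho$. Since
$\int\mu(N_y)\,d\nu(y)\le\eps^2$, the measure $\mu^y$ is within $\eps$ of
$L^1(\rho)$ for all $y$ in a set of $\nu$-measure at least $1-\eps$.

\emph{Step 2.} The functions
\[
 \ell_\mu(z)=\|\mu^z-\mu\|,\qquad \ell_\nu(z)=\|\nu^z-\nu\|
\]
are even, subadditive and lower semicontinuous, and they tend to $2$ at
infinity. Write $A\prec B$ if finitely many translates of $B$ cover $A$.

As $L^1(\rho)$ is separable, the set found in Step 1 is covered by countably
many closed sets of the form $\{y\mid\|\mu^y-\xi\|\le3\eps/2\}$. Each of them
lies in a translate of $\{\ell_\mu\le3\eps\}$. Using also the symmetric
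statement, we obtain Borel sets $K_\mu,K_\nu$ with
\[
 \mu(K_\mu),\ \nu(K_\nu)\ge1-2\eps,\qquad
 K_\nu\prec\{\ell_\mu\le3\eps\},\qquad K_\mu\prec\{\ell_\nu\le3\eps\}.
\]
If $\ell_\mu(z)\le1$, then $\mu(K_\mu\cap(K_\mu-z))\ge\frac12-4\eps>0$, so
$z\in K_\mu-K_\mu$. Consequently
\begin{equation}\label{cover}
 \{\ell_\mu\le1\}\prec\{\ell_\nu\le6\eps\},\qquad
 \{\ell_\nu\le1\}\prec\{\ell_\mu\le6\eps\}.
\end{equation}
A translate of the closed set $\{\ell_\nu\le6\eps\}$ either misses a
neighbourhood of $0$, or contains $0$ and then lies in
$\{\ell_\nu\le12\eps\}$. The same is true for $\ell_\mu$. Hence, on some closed
ball $B_0$ about $0$,
\[
 \ell_\mu(z)\le1\ \Longrightarrow\ \ell_\nu(z)\le12\eps\
 \Longrightarrow\ \ell_\mu(z)\le12\eps .
\]
Since $24\eps\le1$, the closed symmetric set
$T=B_0\cap\{\ell_\mu\le12\eps\}$ satisfies $(T+T)\cap B_0\subset T$.

It follows that $F=\{z\mid tz\in T\text{ for all small }|t|\}$ is a subspace
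and that $F\cap B_0\subset T$. Suppose that $z_k\in T\setminus F$ tend to $0$.
Their projections on $F^\perp$ are non-zero elements of $T$, and all integer
multiples of these that lie in $B_0$ belong to $T$. A limit direction of the
projections is then a unit vector in $F\cap F^\perp$, which is absurd. Thus
$T\cap B_1=F\cap B_1$ for a smaller ball $B_1$ about $0$.

Two sufficiently close points of the compact set $\{\ell_\mu\le6\eps\}$ differ
by an element of $T\cap B_1$. Hence $\{\ell_\mu\le6\eps\}\prec F$, and
\eqref{cover} gives $K_\mu\prec F$ and $K_\nu\prec F$. Let $\chi$ be the
uniform law on $F\cap B_1$. Then $\|\mu*\chi-\mu\|\le12\eps$, and likewise for
$\nu$. We take for $\mu'$ and $\nu'$ the normalized restrictions to $\V$ of
$(\mu|_{K_\mu})*\chi$ and $(\nu|_{K_\nu})*\chi$.
\end{proof}

The next proof compares the maps $x\mapsto x+y$ and $v\mapsto\varphi_u(v)$ by
means of the inequality
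\begin{equation}\label{amgm}
 (1-R)_+^2\le R+R^{-1}-2\qquad(R>0).
\end{equation}

\begin{lemma}\label{ac}
For every $\kappa>0$ there is $\delta_0>0$, independent of $w$, with the
following property. If $\delta_w(P)\le\delta_0$ and $\rho(H)\le1-\kappa$ for
all affine hyperplanes $H$, then the Lebesgue singular parts of $\mu$ and $\nu$
have mass at most $2\delta_w(P)$.
\end{lemma}

\begin{proof}
Let $\delta_0=\eps^2$, where $\eps$ is small in terms of $\kappa$. Take
$F,\mu',\nu'$ from Lemma \ref{subspace}, and let $P'=\mu'\otimes\nu'$. Its
defect $\delta'$ is $O(\eps)$ by \eqref{lip}. Assume first that $F\ne\E$, and
put
\[
 R(x,y)=\frac{\rho'(v+F)}{\mu'(x+F)} .
\]
This ratio is positive and finite $P'$-almost everywhere. Summing over the
cosets for fixed $y$, we get $\int R\,dP'\le1$.

We claim that also $\int R^{-1}dQ'\le1$. The law $\rho'$ is carried by finitely
many cosets and is absolutely continuous on them. Fix $u$ and cosets $c,c'$. By
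analyticity, either $\varphi_u(c\cap\V)\subset c'$, or
$c\cap\varphi_u^{-1}(c'\cap\V)$ is a null subset of $c$. In the first case
$\varphi_u(c\cap\V)$ is open in $c'$. The analyticity of $\varphi_u^{-1}$ on
the convex set $c'\cap\V$ then gives $\varphi_u^{-1}(c'\cap\V)\subset c$, so
each $c'$ arises from at most one $c$. Therefore
\[
 \int\frac{\mu'(\varphi_u(v)+F)}{\rho'(v+F)}\,d\rho'(v)\le\sum_{c'}\mu'(c')=1,
\]
and integration in $u$ proves the claim.

The measure $P'\wedge Q'$ has mass $1-\delta'/2$, whence
$\int(R+R^{-1}-2)\,d(P'\wedge Q')\le\delta'$. By \eqref{amgm},
\[
 \int\sum_c|\mu'(c)-\rho'(c+y)|\,d\nu'(y)=2\int(1-R)_+\,dP'=O(\eps^{1/2}).
\]
Let $\mu_0,\nu_0,\rho_0$ be the images of $\mu',\nu',\rho'$ under a non-zero
linear functional that vanishes on $F$. These laws are finitely supported. The
last estimate and its counterpart give, with some $0<\tau=O(\eps^{1/4})$,
\[
 \int\|\mu_0^t-\rho_0\|\,d\nu_0(t)\le\tau^2,\qquad
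 \int\|\nu_0^s-\rho_0\|\,d\mu_0(s)\le\tau^2 .
\]
In particular, some translate of $\nu_0$ is within $\tau$ of $\rho_0$.

Let $t_-\le t_+$ be the extreme atoms $t$ of $\nu_0$ for which
$\|\mu_0^t-\rho_0\|\le\tau$, and put $h=t_+-t_-$. Then
$\nu_0([t_-,t_+])\ge1-\tau$ and $\|\rho_0^h-\rho_0\|\le2\tau$. Thus
$\|\nu_0^h-\nu_0\|\le4\tau$ and $\|\nu_0^{2h}-\nu_0\|\le8\tau$. If $h>0$, the
shift by $2h$ moves $[t_-,t_+]$ off itself, so $2(1-2\tau)\le8\tau$. This is
false for small $\eps$. Hence $h=0$, and $\rho_0$ has an atom of mass at least
$1-2\tau$. So $\rho(H)\ge1-O(\eps^{1/4})$ for some hyperplane $H$, contrary to
the assumption.

We conclude that $F=\E$. Denote the mass of the singular part by $s(\cdot)$.
Then $s(\mu)$ and $s(\nu)$ are $O(\eps)$, and we may assume that they are at
most $1/2$. If $Z$ is a Lebesgue null set carrying the singular part of $\mu$,
then every $\varphi_u^{-1}(Z)$ is a null set. Therefore
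\[
 s(\mu)=P(x\in Z)\le Q(x\in Z)+\delta_w(P)\le s(\rho)+\delta_w(P)
 \le s(\mu)s(\nu)+\delta_w(P).
\]
This gives $s(\mu)\le2\delta_w(P)$, and the same holds for $\nu$.
\end{proof}

\begin{cor}\label{reduce}
Suppose that $\Pi$ satisfies $(N_\kappa)$ and that $\delta_w(\Pi)$ is
sufficiently small in terms of $\kappa$. Then there is a product $P$ of two
absolutely continuous laws which satisfies $(N_{\kappa/2})$, and for which
$\|\Pi-P\|$ and $\delta_w(P)$ are $O(\delta_w(\Pi))$.
\end{cor}

\begin{proof}
Replace $\Pi$ by the product of its marginals, and then replace the marginals
by their normalized absolutely continuous parts. Use \eqref{lip} and
Lemma \ref{ac}.
\end{proof}

In the following lemma, continuity is gained by integration, a standard device
in the regularity theory of functional equations \cite{Jar05}.

\begin{lemma}\label{exact}
Suppose that $\delta_w(P)=0$ and that $\rho$ is not concentrated on an affine
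hyperplane. Then $\mu,\nu,\rho,\eta$ have positive continuous densities. Those
of $\mu$ and $\nu$ are proportional to
$\exp(\langle\lambda,\cdot\rangle+\alpha_1)$ and
$\exp(\langle\lambda,\cdot\rangle+\alpha_2)$, with $\lambda\in\E$ and
continuous $w$-logarithmic functions $\alpha_1,\alpha_2$. For the square root
algorithm, $P\in\W$.
\end{lemma}

\begin{proof}
By Remark \ref{nondeg} and Lemma \ref{ac}, the laws $\mu,\nu,\rho,\eta$ have
densities $f,g,h,k$. With $h_0=h\det^{-n/r}$, we have
\begin{equation}\label{OB}
 f(x)g(y)=h_0(v)k(u)
\end{equation}
almost everywhere. Take square roots and integrate in $x$ for fixed $v$. This
gives
\[
 (\sqrt f*\sqrt g)(v)=\sqrt{h_0(v)}\,\det(v)^{n/r}\int_{\D}\sqrt k .
\]
The last integral is finite because $\D$ is bounded, and a convolution of two
$L^2$ functions is continuous. So $h_0$ has a continuous version.

Choose $\psi\in C_c(\V)$ with $\int\psi g=1$. In the coordinates $(x,u)$,
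\[
 f(x)=\int_{\D}\psi(y)h_0(v)
 \Bigl|\operatorname{Det}\frac{\partial y}{\partial u}\Bigr|\,k(u)\,du .
\]
The right hand side is continuous in $x$. In the same way $g$ has a continuous
version. Integrating \eqref{OB} against a test function of $v$, we see that $k$
has one too. For these versions \eqref{OB} holds everywhere.

Let $A,B,C,D$ be the open sets on which $f,g,h_0,k$ are positive, so that
$\Psi(A\times B)=D\times C$. Suppose that $x\in\V\cap\partial A$. For each
$y\in B$ the point $(x,y)$ is on the boundary of $A\times B$, so
$u\in\partial D$ or $v\in\partial C$. These two boundaries are nowhere dense,
and both $y\mapsto u$ and $y\mapsto v$ are diffeomorphisms onto open sets. Thus
two nowhere dense sets cover the non-empty open set $B$, which is impossible.

Since $\V$ is connected, $A=\V$, and similarly $B=\V$. All four functions are
therefore positive, and Theorem \ref{kol} applies to their logarithms.
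\end{proof}

\subsection{Approximate solutions}

\begin{lemma}\label{weak}
Let $w_j\to w$. Suppose that the products $P_j=\mu_j\otimes\nu_j$ satisfy
$(N_\kappa)$ and that $\delta_{w_j}(P_j)\to0$. Then a subsequence converges
weakly on $\V^2$ to a law $P$ as in Lemma \ref{exact}.
\end{lemma}

\begin{proof}
Along a subsequence, $\mu_j\to\hat\mu$ and $\nu_j\to\hat\nu$ vaguely on
$\overline{\V}$, $\rho_j\to\hat\rho$ vaguely on $\V$, and $\eta_j\to\hat\eta$
weakly on the compact set $\overline{\D}$. Test functions from
$C_c(\overline{\D}\times\V)$ show that
\begin{equation}\label{limit}
 \Psi\bigl((\hat\mu\otimes\hat\nu)|_{\{x+y\in\V\}}\bigr)=\hat\eta\otimes\hat\rho .
\end{equation}
Let $\mu,\nu$ be the restrictions of $\hat\mu,\hat\nu$ to $\V$. The sets in
$(N_\kappa)$ are compact, so the inequalities in $(N_\kappa)$ pass to
$\mu\otimes\nu$. In particular, $\mu$ and $\nu$ are non-zero. By \eqref{limit},
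$\Psi(\mu\otimes\nu)=\hat\eta|_{\D}\otimes\hat\rho$, so $\hat\rho$ is a
positive multiple of $\mu*\nu$.

The condition $x\in\partial\V$, $y\in\V$ is a condition on $u$ alone.
Restricting \eqref{limit} to it, we see that $(\hat\mu|_{\partial\V})*\nu$ is a
multiple of $\hat\rho$. By (F4), $\hat\mu(\partial\V)=0$. Similarly
$\hat\nu(\partial\V)=0$. Hence $\hat\eta(\D)=1$, the sequence $(\eta_j)$ is
tight on $\D$, and $\|\hat\rho\|=\|\mu\|\,\|\nu\|$.

For compact sets $K\subset\V$ and $K'\subset\D$ there is a compact set
$K''\subset\V$, independent of $j$, such that $x\in K$ and $u\in K'$ imply
$v\in K''$. Thus $\mu_j(K)\le\rho_j(K'')+\eta_j(\D\setminus K')$. In the limit
this gives $\|\mu\|\le\|\hat\rho\|=\|\mu\|\,\|\nu\|$, that is, $\|\nu\|=1$. By
symmetry $\|\mu\|=1$. So the convergence is weak, and $P=\mu\otimes\nu$ has the
required properties.
\end{proof}

Weak convergence does not exclude oscillation on small scales. The next theorem
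shows that a small defect does.

\begin{thm}\label{strong}
Let $w_j\to w$. Suppose that the laws $\Pi_j$ satisfy $(N_\kappa)$ and that
$\delta_{w_j}(\Pi_j)\to0$. Then a subsequence converges in total variation to a
law $P$ as in Lemma \ref{exact}.
\end{thm}

\begin{proof}
By Corollary \ref{reduce} and Lemma \ref{weak}, we may assume that $\Pi_j$ is
an absolutely continuous product $P_j$ and that $P_j\to P$ weakly. Then
$\rho_j\to\rho$ and $\eta_j\to\eta$ weakly as well. Let $f_j,h_j$ and $f,h$ be
the densities of $\mu_j,\rho_j$ and $\mu,\rho$, and let $g$ be that of $\nu$.
Put
\[
 F_j=f_j/f,\qquad H_j=h_j/h,\qquad R_j=H_j(v)/F_j(x).
\]

\emph{Step 1.} Let $0\le\psi\in C_c(\V^2)$. In the coordinates $(v,y)$,
\begin{equation}\label{first}
 \int\psi R_j\,dP_j\le\iint\psi f(x)H_j(v)\,dx\,d\nu_j(y)
 =\iint\psi\frac{f(x)}{h(v)}\,d\rho_j(v)\,d\nu_j(y)\longrightarrow\int\psi\,dP .
\end{equation}
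In the coordinates $(x,u)$ belonging to $w_j$,
\begin{align*}
 \int\psi R_j^{-1}dQ_j&\le\iint\psi F_j(x)h(v)\,dv\,d\eta_j(u)\\
 &=\iint\psi\frac{h(v)}{f(x)}
 \Bigl|\operatorname{Det}\frac{\partial v}{\partial x}\Bigr|\,
 d\mu_j(x)\,d\eta_j(u)\longrightarrow\int\psi\,dQ=\int\psi\,dP .
\end{align*}
In both passages to the limit the integrands are continuous, have a common
compact support and converge uniformly.

Since $\|P_j-Q_j\|\to0$, it follows that
$\int\psi(R_j+R_j^{-1}-2)\,d(P_j\wedge Q_j)\to0$. By \eqref{amgm},
\[
 \iint\psi f(x)\bigl(F_j(x)-H_j(v)\bigr)_+\,dx\,d\nu_j(y)
 =\int\psi(1-R_j)_+\,dP_j\longrightarrow0 .
\]
By \eqref{first}, the same integral without the positive part also tends to
$0$. Hence, for every compact $K\subset\V$,
\begin{equation}\label{shift}
 \int_K\Bigl(\int_K|F_j(x)-H_j(x+y)|\,dx\Bigr)d\nu_j(y)\longrightarrow0 .
\end{equation}

\emph{Step 2.} Fix $0<\tau<1/10$. Choose a compact set $K_0\subset\V$ with
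$\mu_j(K_0),\nu_j(K_0)\ge1-\tau$ for all $j$. Then choose a closed ball $B$
about $0$ such that $K=K_0+B\subset\V$ and
\[
 f(x+z)\ge(1-\tau)f(x),\qquad g(x+z)\ge(1-\tau)g(x)\qquad(x\in K_0,\ z\in B).
\]
Let $\Lambda=\max_Kf$, and let $G_j$ be the set of those $y\in K$ for which the
inner integral in \eqref{shift} is at most $\tau/\Lambda$. For large $j$ we
have $\nu_j(G_j)>3/4$.

Suppose that $z\in B$ and $\|\nu_j^z-\nu_j\|\le1$. Then $\nu_j(G_j-z)>1/4$, so
$z=y-y'$ with $y,y'\in G_j$. Comparing both $F_j(x)$ and $F_j(x+z)$ with
$H_j(x+y)=H_j(x+z+y')$, we get
\[
 \int_{K_0}|F_j(x)-F_j(x+z)|\,dx\le2\tau/\Lambda .
\]
Moreover,
\[
 f_j(x)-f_j(x+z)=f(x+z)\bigl(F_j(x)-F_j(x+z)\bigr)
 +f_j(x)\Bigl(1-\frac{f(x+z)}{f(x)}\Bigr).
\]
Therefore
\[
 \|\mu_j^z-\mu_j\|=2\int\bigl(f_j(x)-f_j(x+z)\bigr)_+dx\le2(\tau+2\tau+\tau)=8\tau .
\]
The same implication holds with $\mu_j$ and $\nu_j$ interchanged. Thus, for
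large $j$, the function
\[
 z\longmapsto\max\bigl(\|\mu_j^z-\mu_j\|,\ \|\nu_j^z-\nu_j\|\bigr)
\]
takes no value in $]8\tau,1]$ on $B$. It vanishes at $0$, and it is continuous
because $\mu_j$ and $\nu_j$ have densities. So it is at most $8\tau$ on all of
$B$.

Let $\chi$ be a law with a continuous density supported in $B$. Then
$\|\mu_j*\chi-\mu_j\|\le8\tau$ for large $j$, and $\|\mu*\chi-\mu\|\le8\tau$ by
lower semicontinuity. Scheff\'e's lemma gives $\|\mu_j*\chi-\mu*\chi\|\to0$.
Hence $\limsup\|\mu_j-\mu\|\le16\tau$, and likewise for $\nu_j$. As $\tau$ was
arbitrary, the proof is complete.
\end{proof}

\subsection{The linearized equation}

\begin{lemma}\label{linear}
Let $w$ be the square root algorithm, and let $(X,Y)$ have the law $P\in\W$.
Suppose that $(a_j),(b_j),(c_j),(d_j)$ are bounded in $L^1(\mu)$, $L^1(\nu)$,
$L^1(\rho)$, $L^1(\eta)$, respectively, and that
\begin{equation}\label{lin}
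 \Ex\,|a_j(X)+b_j(Y)-c_j(V)-d_j(U)|\longrightarrow0 .
\end{equation}
Then a subsequence of $(a_j,b_j)$ converges in $L^1(\mu)\times L^1(\nu)$ to a
pair of the form
\[
 a=\langle\lambda,\cdot\rangle+k_1\ln\det+C_1,\qquad
 b=\langle\lambda,\cdot\rangle+k_2\ln\det+C_2 .
\]
\end{lemma}

\begin{proof}
Apply (F3) to the four sequences. We obtain sets $A_j,B_j,C_j,D_j$ whose
measures tend to zero, and outside which the sequences are uniformly
integrable. Put $a_j^*=a_jI_{A_j}$, and define $b_j^*,c_j^*,d_j^*$ in the same
way. Restrict \eqref{lin} to the event
\[
 \{X\in A_j\}\cup\{Y\in B_j\}\cup\{V\in C_j\}\cup\{U\in D_j\},
\]
whose probability tends to zero. The uniformly integrable parts contribute
$o(1)$ there, so \eqref{lin} also holds for the starred functions. In the first
two steps we show that these tend to zero in $L^1$.

\emph{Step 1.} Fix a compact set $K\subset\D$ with $\eta(K)>0$, and let
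$S_j=\{V\in C_j,\ U\in K\}$. By independence,
\[
 \Ex[|c_j^*(V)|;S_j]=\eta(K)\|c_j^*\|_1,\qquad
 \Ex[|d_j^*(U)|;S_j]\le\rho(C_j)\|d_j\|_1\longrightarrow0 .
\]
For each compact $L\subset\V$ there is a compact $L'\subset\V$ such that
$y\in L$ and $u\in K$ imply $v\in L'$. Hence, with $g$ the density of $\nu$,
\[
 \sup_xP(S_j\mid X=x)\le\nu(\V\setminus L)+(\max_Lg)\Leb(C_j\cap L').
\]
The last term tends to zero, because the density of $\rho$ is bounded below on
$L'$. Since $L$ is arbitrary, the supremum tends to zero. Thus
$\Ex[|a_j^*(X)|;S_j]\to0$, and similarly $\Ex[|b_j^*(Y)|;S_j]\to0$. It follows
that $\|c_j^*\|_1\to0$.

\emph{Step 2.} We have $\Ex[|a_j^*(X)|;Y\in B_j]\le\|a_j\|_1\nu(B_j)\to0$.
Together with Step 1, this yields
\begin{equation}\label{pos}
 \Ex\,\bigl|\,|a_j^*(X)|+|b_j^*(Y)|-|d_j^*(U)|\,\bigr|\longrightarrow0 .
\end{equation}
Consider the measures $\alpha_j=|a_j^*|\mu$, $\beta_j=|b_j^*|\nu$ and
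$\xi_j=|d_j^*|\eta$. For a compact set $L\subset\V$, \eqref{pos} gives
\[
 \alpha_j(L)\nu(L)\le\Ex[|d_j^*(U)|;\ X\in A_j\cap L,\ Y\in L]+o(1).
\]
On the event in this formula, $(X,U)$ lies in a fixed compact subset of
$\V\times\D$, where the conditional density of $X$ given $U$ is bounded. The
right hand side is therefore at most a constant times $\Leb(A_j\cap L)$, plus
$o(1)$. So $\alpha_j$ tends to zero on compact subsets of $\V$, and so does
$\beta_j$.

By \eqref{pos},
$\|\alpha_j*\nu+\mu*\beta_j-\xi_j(\D)\rho\|\to0$. Since $|x|,|y|\le|x+y|$ on
$\overline{\V}{}^2$, the sequences $(\alpha_j)$ and $(\beta_j)$ are tight on
$\overline{\V}$. Pass to weak limits $\alpha,\beta$, which are carried by
$\partial\V$, and to a weak limit $\xi$ on $\overline{\D}$. Then \eqref{pos}
becomes
\[
 \alpha\otimes\nu+\mu\otimes\beta=\Psi^{-1}(\xi\otimes\rho).
\]
Restrict this identity to $\{x\in\partial\V\}=\{u\in\partial\V\}$. We find that
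$\alpha*\nu$ is a multiple of $\rho=\mu*\nu$, so $\alpha=0$ by (F4). Similarly
$\beta=0$. Along the subsequence, $a_j^*$ and $b_j^*$ tend to zero in $L^1$,
and then so does $d_j^*$. All four original sequences are thus uniformly
integrable.

\emph{Step 3.} Conditioning on $X$ in \eqref{lin}, we obtain in $L^1$
\[
 a_j(X)=\Ex[c_j(V)\mid X]+\Ex[d_j(U)\mid X]-\Ex\,b_j(Y)+o(1).
\]
The conditional law of $V$ given $X=x$ is absolutely continuous with respect to
$\rho$. Hence $c\mapsto\Ex[c(V)\mid X]$ maps weak$^*$ convergent sequences of
$L^\infty(\rho)$ to bounded, pointwise convergent sequences. By truncation, it
maps uniformly integrable sets to relatively compact subsets of $L^1$. The same
is true for $d\mapsto\Ex[d(U)\mid X]$.

Along a further subsequence, then, $a_j\to a$ in $L^1$, and similarly
$b_j\to b$. Now $c_j(V)+d_j(U)$ converges in $L^1$. Conditioning on $V$ and on
$U$, we find integrable functions $c,d$ with
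\[
 a(x)+b(y)=c(v)+d(u)\qquad\text{almost everywhere}.
\]
All four functions are locally Lebesgue integrable. Integrate this equation
against $\psi(y)\,dy$, where $\psi\in C_c(\V)$ and $\int\psi=1$, and use $v$
and $u$ as the variables of integration in the two terms on the right. This
shows that $a$ has a continuous version. So has $b$, and therefore so have $c$
and $d$. Theorem \ref{kol} completes the proof.
\end{proof}

\section{The main results}

\subsection{The stability estimate}

We can now prove the main theorem. It applies to every irreducible symmetric
cone, including the Lorentz cones and the exceptional cone.

\begin{thm}\label{main}
For every $0<\kappa<1$ there is a constant $C=C(\V,\kappa)$ with the following
property. Let $X$ and $Y$ be $\V$-valued random variables whose joint law $\Pi$
satisfies $(N_\kappa)$. Put
\[
 V=X+Y,\qquad U=\mathbb{P}(V^{-1/2})X,
\]
\[
 \delta(\Pi)=\|\law(X,Y)-\law(X)\otimes\law(Y)\|
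 +\|\law(U,V)-\law(U)\otimes\law(V)\| .
\]
Then
\[
 \frac16\,\delta(\Pi)\le
 \inf_{p,q>n/r-1,\ \sigma\in\V}\|\Pi-\gamma_{p,\sigma}\otimes\gamma_{q,\sigma}\|
 \le C\,\delta(\Pi).
\]
\end{thm}

\begin{proof}
For a Wishart pair, the joint density of $(U,V)$ factorizes, because
$\det(w(v)u)=\det(v)\det(u)$. So $\delta$ vanishes on $\W$, and the first
inequality follows from \eqref{lip}.

If the second inequality fails for every $C$, there are laws $\Pi_j$ satisfying
$(N_\kappa)$ with $\dist(\Pi_j,\W)>j\,\delta(\Pi_j)$. In particular,
$\delta(\Pi_j)\to0$. Corollary \ref{reduce} provides absolutely continuous
products $P_j=\mu_j\otimes\nu_j$ that satisfy $(N_{\kappa/2})$, and for which
\begin{equation}\label{contra}
 \dist(P_j,\W)>0,\qquad \delta(P_j)/\dist(P_j,\W)\longrightarrow0 .
\end{equation}
For $\theta=(p,q,\sigma)$ write $\mu_\theta=\gamma_{p,\sigma}$,
$\nu_\theta=\gamma_{q,\sigma}$ and $P_\theta=\mu_\theta\otimes\nu_\theta$. By
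Theorem \ref{strong} we may assume that $P_j\to P=P_{\theta_0}$ in total
variation.

The parameter $\theta$ runs through an open set. The map
$\theta\mapsto(\mu_\theta,\nu_\theta)$ is injective, and it is continuously
differentiable in norm, since these laws form exponential families. Let
$\theta_j$ minimize
\[
 \|\mu_j-\mu_\theta\|+\|\nu_j-\nu_\theta\|
\]
over a fixed compact neighbourhood of $\theta_0$, and let $e_j$ be the minimum.
Then $e_j\to0$ and $\theta_j\to\theta_0$. Also $e_j\ge\dist(P_j,\W)$, so
$\delta(P_j)=o(e_j)$ by \eqref{contra}.

Define functions $a_j,b_j,c_j,d_j$ by
\[
 \mu_j-\mu_{\theta_j}=e_ja_j\mu,\quad \nu_j-\nu_{\theta_j}=e_jb_j\nu,\quad
 \rho_j-\rho_{\theta_j}=e_jc_j\rho,\quad \eta_j-\eta_{\theta_j}=e_jd_j\eta,
\]
where $\mu,\nu,\rho,\eta$ belong to $P$. These functions have mean zero and
$L^1$ norm at most one. We have
\begin{align*}
 (P_j-P_{\theta_j})/e_j&=(a_j\mu)\otimes\nu_j+\mu_{\theta_j}\otimes(b_j\nu),\\
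 (\eta_j\otimes\rho_j-\eta_{\theta_j}\otimes\rho_{\theta_j})/e_j
 &=(d_j\eta)\otimes\rho_j+\eta_{\theta_j}\otimes(c_j\rho).
\end{align*}
The image of the first measure under $\Psi$ differs from the second by
$\delta(P_j)/e_j=o(1)$ in norm. On the right hand sides, we may replace
$\nu_j,\mu_{\theta_j},\rho_j,\eta_{\theta_j}$ by their norm limits
$\nu,\mu,\rho,\eta$ at a cost of $o(1)$. Since $\Psi P=\eta\otimes\rho$, the
result is \eqref{lin}.

By Lemma \ref{linear}, a subsequence of $(a_j,b_j)$ converges to a pair $(a,b)$
of the form given there. Both $a$ and $b$ have mean zero. Therefore
$(a\mu,b\nu)$ is the derivative of $\theta\mapsto(\mu_\theta,\nu_\theta)$ at
$\theta_0$ in the direction $\zeta=(k_1,k_2,-\lambda)$. With
$\theta_j'=\theta_j+e_j\zeta$, continuous differentiability gives
\[
 \|\mu_j-\mu_{\theta_j'}\|+\|\nu_j-\nu_{\theta_j'}\|
 =e_j\bigl(\|a_j-a\|_1+\|b_j-b\|_1+o(1)\bigr)=o(e_j).
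\]
For large $j$ this contradicts the minimality of $e_j>0$.
\end{proof}

\begin{rem}
The first inequality shows that the linear rate cannot be improved. The proof
gives no numerical value for $C$. If $\delta(\Pi)=0$ and $X+Y$ is not
concentrated on an affine hyperplane, then $\Pi\in\W$ by Lemma \ref{exact}.
This contains the main theorem of \cite{Gse13}. For independent $X$ and $Y$
satisfying $(N_\kappa)$, Pinsker's inequality gives
$\dist(\Pi,\W)\le C\sqrt{2I(U;V)}$, where $I$ is the mutual information.
\end{rem}

The original form of the theorem \cite{OR62,CL96}, with an arbitrary algorithm
and an invariant quotient, is also stable on the open cone. The constant does
not depend on the algorithm.

\begin{cor}
Let $X$ and $Y$ be independent and $\V$-valued, with joint law $\Pi$ satisfying
$(N_\kappa)$. For every multiplication algorithm $w$, regular or not, and every
$\mathbb{K}$-invariant law $\eta_0$ on $\D$,
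\[
 \dist(\Pi,\W)\le2C\,\|\law(w(V)^{-1}X,V)-\eta_0\otimes\law(V)\| .
\]
\end{cor}

\begin{proof}
Write $w(v)=\mathbb{P}(v^{1/2})k(v)$ with $k(v)\in\mathbb{K}$. The bijection
$(u,v)\mapsto(k(v)u,v)$ preserves $\eta_0\otimes\law(V)$ and maps
$(w(V)^{-1}X,V)$ to $(U,V)$. So the norm on the right equals
$\|\law(U,V)-\eta_0\otimes\law(V)\|$, which is at least $\delta(\Pi)/2$.
\end{proof}

\subsection{Dependence on the scale}

From now on $\E$ is the algebra of real symmetric $r\times r$ matrices,
$r\ge2$. For $g\in GL_r(\mathbb{R})$, let $g\Pi$ be the law of
$(gXg^T,gYg^T)$. This action preserves $\W$ and the total variation distance,
but it does not preserve $\delta$.

For a lower triangular matrix $m$ with positive diagonal and for
$s\in\mathbb{R}^r$, put $\Delta_s(mm^T)=\prod_i m_{ii}^{2s_i}$. The function
$\Delta_s(x)\det(x)^{-n/r}e^{-\langle\sigma,x\rangle}$ is integrable on $\V$
exactly when $\sigma\in\V$ and $s_i>(i-1)/2$ for all $i$. It then defines the
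\emph{Riesz law} $R_{s,\sigma}$. Let $\Ri$ be the set of all laws
$g(R_{s,\sigma}\otimes R_{t,\sigma})$. It contains $\W$ properly.

We need a compact family of algorithms that joins the square root to the
Cholesky decomposition.

\begin{lemma}\label{family}
There are regular algorithms $w_\eps$, $\eps\in[0,1]^{r-1}$, with the following
properties.
\begin{enumerate}[(i)]
\item If $\eps^{(j)}\to\eps$, then $w_{\eps^{(j)}}\to w_\eps$.
\item If $A=\operatorname{diag}(a_1,\dots,a_r)$ with $a_1\ge\dots\ge a_r>0$,
and $\eps_i=a_{i+1}/a_i$, then $\delta(A\Pi)=\delta_{w_\eps}(\Pi)$ for every
$\Pi$.
\item $w_0(v)u=mum^T$, where $m$ is the lower Cholesky factor of $v$.
\item Every continuous $w_\eps$-logarithmic function equals $\ln\Delta_s$ for
some $s\in\mathbb{R}^r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i<k$ put $\eps_{ik}=\eps_i\cdots\eps_{k-1}$, and consider the
$n$-dimensional space of real matrices
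\[
 L_\eps=\{m\mid m_{ik}=\eps_{ik}m_{ki}\text{ for all }i<k\}.
\]
The zeros of $\eps$ divide $\{1,\dots,r\}$ into intervals, and the elements of
$L_\eps$ are block lower triangular for this division. Their diagonal blocks
are $A_B^{-1}S_B$, where $S_B$ is symmetric and $A_B$ is a fixed positive
diagonal matrix. In particular, their eigenvalues are real. Let $L_\eps^+$ be
the convex open subset on which all the $S_B$ are positive definite, or
equivalently, on which all eigenvalues are positive.

Fix $u\in\V$. We claim that $m\mapsto mum^T$ is a diffeomorphism of $L_\eps^+$
onto $\V$. If its derivative at $m$ vanishes on $\dot m\in L_\eps$, then
$N=m^{-1}\dot m$ satisfies $Nu+uN^T=0$. So $N$ is similar to a skew-symmetric
matrix. On the other hand, $N$ is block triangular with diagonal blocks
$S_B^{-1}\dot S_B$, and thus it has real eigenvalues. Hence $N=0$, and the map
is a local diffeomorphism. It is proper, because the boundary of $L_\eps^+$
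consists of singular matrices. A proper local diffeomorphism between convex
open sets is a diffeomorphism, which proves the claim.

Let $m_\eps(v)$ be the element of $L_\eps^+$ with $mm^T=v$, and put
$w_\eps(v)u=m_\eps(v)\,u\,m_\eps(v)^T$. By the claim, $w_\eps$ is regular.
Parametrize $L_\eps$ by the entries on and below the diagonal. The implicit
function theorem then shows that the solution $m\in L_\eps^+$ of $mum^T=x$ is
analytic in $(\eps,u,x)$; here we use that positivity of the eigenvalues
persists under small perturbations. This gives (i), and (iii) is clear.

In the situation of (ii) we have $m_\eps(v)=A^{-1}(AvA)^{1/2}$. The square root
quotient of $(AXA,AYA)$ is therefore $w_\eps(V)^{-1}X$, while the sum $AVA$ is
a bijective function of $V$. This proves (ii).

Finally, let $\alpha$ be continuous and $w_\eps$-logarithmic. The invertible
matrices $g$ for which $\alpha(gug^T)-\alpha(u)$ does not depend on $u$ form a
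closed group containing $L_\eps^+$. Its Lie algebra therefore contains
$L_\eps$. In terms of matrix units, it contains the diagonal matrices and, for
$i<k$, both
\[
 E_{ki}+\eps_{ik}E_{ik}\qquad\text{and}\qquad
 [E_{kk},E_{ki}+\eps_{ik}E_{ik}]=E_{ki}-\eps_{ik}E_{ik}.
\]
So the group contains all lower triangular matrices with positive diagonal.
Since $\alpha(\one)=0$, the map $m\mapsto\alpha(mm^T)$ is a continuous
homomorphism from this triangular group to $\mathbb{R}$. It is thus a linear
combination of the functions $\ln m_{ii}$, which is (iv).
\end{proof}

\begin{thm}\label{riesz}
Let $\V$ be the cone of real positive definite $r\times r$ matrices, $r\ge2$.
\begin{enumerate}[(i)]
\item For all $0<\kappa<1$ and $\tau>0$ there is
$\delta_1=\delta_1(r,\kappa,\tau)>0$ such that, for every law $\Pi$ on $\V^2$
satisfying $(N_\kappa)$ and every $g\in GL_r(\mathbb{R})$,
\[
 \delta(g\Pi)\le\delta_1\quad\Longrightarrow\quad\dist(g\Pi,\Ri)\le\tau .
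\]
\item Conversely, $\inf_g\delta(g\Pi)=0$ for every $\Pi\in\Ri$.
\end{enumerate}
\end{thm}

\begin{proof}
If (i) fails, there are laws $\Pi_j$ satisfying $(N_\kappa)$ and matrices $g_j$
such that $\delta(g_j\Pi_j)\to0$ and
$\dist(\Pi_j,\Ri)=\dist(g_j\Pi_j,\Ri)>\tau$. Orthogonal matrices preserve
$\delta$, the condition $(N_\kappa)$ and the set $\Ri$. By the singular value
decomposition we may thus assume that $g_j$ is diagonal with positive
non-increasing entries.

Lemma \ref{family} gives parameters $\eps^{(j)}$ with
$\delta_{w_{\eps^{(j)}}}(\Pi_j)\to0$, and we may assume that
$\eps^{(j)}\to\eps$. By Theorem \ref{strong}, a subsequence of $(\Pi_j)$
converges in total variation to a law described by Lemma \ref{exact} with
$w=w_\eps$. By Lemma \ref{family}(iv), this law belongs to $\Ri$. This is a
contradiction.

In (ii) we may assume that $\Pi=R_{s,\sigma}\otimes R_{t,\sigma}$. Let $f_X$
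and $f_Y$ be the densities of the two factors. For the algorithm $w_\eps$, the
density of $(U,V)$ is
\[
 f_X\bigl(w_\eps(v)u\bigr)\,f_Y\bigl(w_\eps(v)(\one-u)\bigr)\det(v)^{n/r}.
\]
It depends continuously on $\eps$ at each point, and hence in $L^1$ by
Scheff\'e's lemma. For $\eps=0$ it factorizes, since
$\Delta_s(w_0(v)u)=\Delta_s(v)\Delta_s(u)$; this is the direct part of the
theorem of \cite{HLZ08}. So $\delta_{w_\eps}(\Pi)\to0$ as $\eps\to0$, and
Lemma \ref{family}(ii) completes the proof.
\end{proof}

\begin{rem}
Let $\Pi\in\Ri\setminus\W$. Then $\delta(\Pi)>0$ by Lemma \ref{exact}, so
$\dist(g\Pi,\W)=\dist(\Pi,\W)\ge\delta(\Pi)/6>0$ for all $g$, whereas
$\delta(g\Pi)$ can be arbitrarily small. Thus the constant of
Theorem \ref{main} cannot be chosen uniformly over the changes of scale of even
one law with a smooth positive density, and $\Ri$ cannot be replaced by $\W$ in
Theorem \ref{riesz}(i). We do not know whether the rate in
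Theorem \ref{riesz}(i) is linear.
\end{rem}

\end{document}
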